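# When Does the Meaning of Semimeasure Loss Matter to AIXI?

Claude

*Autonomous unpublished manuscript*

**Abstract.** AIXI's universal prior loses probability mass. The loss can be read as death, as ignorance to be evaluated by a Choquet integral, or as a defect to be normalized away. Since the prior is itself arbitrary, one may suspect that a change of reading can always be undone by a change of prior. We determine when it can. Under geometric discounting, two different readings share an optimal policy for some pair of universal priors if and only if both value termination strictly below the worst reward. The Choquet value is therefore an exact threshold. At or above it, the agent's behavior determines its value for termination, whatever its prior. Below it, a single prior can make the same policy optimal for every reward function. The same method characterizes the posteriors that every universal prior must approach. In sequence prediction these are exactly the contamination models of imprecise probability.

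## 1 Introduction

The universal agent AIXI [Hut05] holds beliefs that do not sum to one. Wyeth and Hutter [WH25] distinguish three ways to treat the missing mass. It may be a chance of death, to which we assign a utility. It may be ignorance, in which case the Choquet integral is a natural value function. Or it may be removed by Solomonoff normalization. These choices give different value functions. We ask whether they give different *agents*, once the universal prior is also allowed to vary.

**Motivation.** There are good reasons to expect that they do not. The prior can impose almost any behavior on AIXI [LH15a], and an agent that fears death more could compensate by believing in it less. No history contains the agent's termination, so no observation can confirm a belief about it. If the reading could always be absorbed into the prior, choosing it would be one more way of choosing a universal machine. If it cannot, then it is a real design parameter, as is assumed in the proposal to control self-preservation through the reward range [MEH16].

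**Main contribution.** Scale the rewards to have minimum $0$ and maximum $1$, and let termination be worth a reward of $d$ at every remaining step. The Choquet agent has $d=0$. We prove the following.

1. If $d\ne d'$ and $\max(d,d')\ge0$, then the two agents have no optimal policy in common, for any pair of universal priors. The normalized agent has no optimal policy in common with any of these agents (Theorem 8).
2. The threshold is sharp. For negative $d$, a suitable prior makes the optimal behavior independent of $d$, and even of the rewards (Theorem 10).
3. An environment is a limit of the posteriors of every universal prior exactly when, after the first step, some action always avoids termination. We also characterize the limits that all priors reach along a common sequence of histories (Theorem 5).

The first result concerns histories that the agents generate themselves. It and the third rest on one lemma, which finds a history at which several universal priors have prescribed posteriors, to any desired accuracy.

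## 2 Background

**Semimeasure loss as death.** Martin, Everitt and Hutter [MEH16] show that translating the rewards can turn a self-preserving agent into a suicidal one when the environment is *known*. For AIXI they show that the predicted loss on the actual sequence tends to zero almost surely in computable environments. Wyeth and Hutter [WH25] introduce utilities on finite histories and identify the recursive value function with a Choquet integral. Neither paper compares agents with different priors.

**Dependence on the prior.** Leike and Hutter [LH15a] construct a prior that makes all policies optimal for a finite lifetime. They also construct dogmatic priors, which enforce a computable policy while its value stays above a fixed bound. Theorem 10 borrows their idea of reinforcing the prior along one policy. Our policy is revised as the prior is enumerated, and is then optimal forever without any condition on its value. The broader difficulty of separating preferences from the rest of an agent is discussed in [AM18].

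**Exceptional posteriors.** Universal predictions can fail to converge on individual random sequences [HM07]. Lattimore, Hutter and Gavane [LHG11] show that the unnormalized predictor can miss a pattern in selected bits which the normalized predictor learns. These results exhibit errors of particular kinds, whereas we determine the whole set of unavoidable limits.

**Games against universal semimeasures.** Watching the enumeration of a universal object and forcing it to waste mass is a standard technique, going back at least to Gács [Gác83]. We apply it to several priors at once and along a policy that need not be computable. The step that forces an action by making its alternatives hopeless resembles the proof that AIXI is incomputable [LH15b, Thm. 14].

## 3 Mathematical Preliminaries

**Notation.** The action set $\mathcal A$ and percept set $\mathcal E$ are finite, and $\mathcal E$ contains distinct percepts $e_0,e_1$. Histories are strings over $\mathcal H=\mathcal A\times\mathcal E$. We write $\epsilon$ for the empty history, $\ell(h)$ for the length of $h$, and $h^-$ for $h$ without its last step. Policies are deterministic. A history is *$\pi$-consistent* if all its actions are those of $\pi$. Sequence prediction is the case $|\mathcal A|=1$.

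**Definition 1 (environment, forced loss).** For $\nu:\mathcal H^*\to[0,\infty)$ put
$$T\nu(h):=\max_a\sum_e\nu(hae),\qquad D_\nu(h):=\nu(h)-T\nu(h).$$
We call $\nu$ a *semimeasure* if $D_\nu\ge0$, and an *environment* if also $\nu(\epsilon)\le1$. The *forced loss* $D_\nu(h)$ is the part of the semimeasure loss at $h$ that no action avoids.

The operator $T$ is monotone, subadditive, positively homogeneous and continuous under pointwise convergence. If $\nu$ is an environment and $T\nu\le\rho\le\nu$, then $\rho$ is an environment, because $T\rho\le T\nu\le\rho$.

**Universal priors.** A *universal prior* is a lower semicomputable (l.s.c.) environment $\xi$ that dominates every l.s.c. environment up to a constant factor. It is positive everywhere, and its *posterior* at $h$ is $\xi_h(y):=\xi(hy)/\xi(h)$.

Every mixture of all l.s.c. environments with positive l.s.c. weights is a universal prior. If $\xi$ is such a mixture, so is $q\xi+(1-q)\rho$ for rational $q\in(0,1]$ and any l.s.c. environment $\rho$ [LH15a, Lem. 1]. All priors that we construct have this form, so our results also hold if only mixtures are admitted.

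For each prior we fix a computable nondecreasing sequence of rational environments $\xi^s\to\xi$. One is obtained from finitely supported lower approximations by taking the least semimeasure above each.

**Values.** Fix a discount $\gamma\in(0,1)$ and a reward function $r:\mathcal E\to[0,1]$ with $r(e_0)=0$ and $r(e_1)=1$. For $d\in\mathbb R$ and a finite or infinite history $y$ with rewards $r_1,r_2,\dots$, let
$$u_d(y):=(1-\gamma)\sum_{t\le\ell(y)}\gamma^{t-1}r_t+\gamma^{\ell(y)}d,\qquad \gamma^\infty:=0 .$$
A semimeasure $x$ and a policy $\sigma$ determine a finite measure $P_{x^\sigma}$ on the $\sigma$-consistent finite and infinite histories, which gives mass $x(y)$ to the extensions of each $\sigma$-consistent $y$ [WH25, Thm. 7]. The value of $\sigma$ is $\int u_d\,dP_{x^\sigma}$. Subtracting the constant $d\,x(\epsilon)$ gives
$$J_d^\sigma(x):=\int(u_d-d)\,dP_{x^\sigma},\qquad u_d(y)-d=(1-\gamma)\sum_{t\le \ell(y)}\gamma^{t-1}(r_t-d).\tag{1}$$

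The case $d=0$ is the Choquet integral of the return [WH25, Thm. 11]. The case $d=1$ is the corresponding upper expectation, and $0<d<1$ gives their Hurwicz mixtures. The usual recursive value function with strictly positive rewards becomes, after rescaling, a case with $d<0$.

The *normalization* $\hat x$ of a positive semimeasure $x$ has $\hat x(\epsilon)=1$ and $\hat x(yae)/\hat x(y)=x(yae)/\sum_{e'}x(yae')$. If $y$ begins with the action $c$, then
$$\hat x(y)\ \ge\ \frac{x(y)}{\sum_e x(ce)}\ \ge\ \frac{x(y)}{x(\epsilon)}.\tag{2}$$

**Definition 2 (readings).** A *reading* is an element of $\mathbb R\cup\{\mathrm{norm}\}$. The set $\mathrm{Opt}(\xi,d)$ consists of the policies maximizing $J_d^\sigma(\xi)$. The set $\mathrm{Opt}(\xi,\mathrm{norm})$ consists of those maximizing $J_0^\sigma(\hat\xi)$.

Optimal policies exist by compactness. Since $\xi>0$, an optimal policy $\pi$ is also optimal for the posterior $\xi_h$ at each $\pi$-consistent $h$. Otherwise we could improve it below $h$.

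## 4 Forcing a Posterior

Dominance bounds a universal prior only from below, and only up to a constant. To control a posterior we also need upper bounds. These come from a threat: if the prior puts extra mass on one continuation, we send our own remaining mass elsewhere.

**Definition 3 (plan).** A *block* of depth $n$ is a function $b:\mathcal H^{\le n}\to[0,1]$ with $b(\epsilon)=1$ and $b(y)\ge\sum_e b(yae)$ for all $a$ and $\ell(y)<n$. It is *complete* if all these inequalities are equalities. Its *leaves* are the histories of length $n$.

A *plan* for $k$ priors is an algorithm that, given any sufficiently small rational $\kappa>0$, chooses a depth $n\ge1$ and a rational tolerance $\delta\in(0,1)$. It then reads rational arrays $x_i^s(y)$, where $i\le k$ and $y\in\mathcal H^{\le n}$, for $s=0,1,\dots$, and writes rational blocks $b^0\le b^1\le\cdots$.

Given priors $\xi_1,\dots,\xi_k$, a history $h$ and positive rationals $m,p_1,\dots,p_k$, to *run the plan at* $(h,m,p)$ is to supply
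$$x_i^s(y):=\frac{\xi_i^s(hy)}{m\,p_i}.$$
We write $b=\lim_s b^s$ and $x_i(y)=\xi_i(hy)/(mp_i)$. Thus $x_i$ is a multiple of the posterior of $\xi_i$ at $h$.

Below, $\Pi$ is either $\mathcal H^*$ or the set of histories consistent with one policy, which need not be computable. For a given run, call $y$ *full* if $hy\in\Pi$ and one of the following holds:

- $y$ is a leaf;
- for some action $a$, every $yae$ is full and $\sum_e b(yae)=b(y)$.

**Lemma 4 (forcing).** *Fix universal priors $\xi_1,\dots,\xi_k$, a set $\Pi$ as above, a history $g\in\Pi$ and a plan. For arbitrarily small $\kappa$ there is a run at some $(h,m,p)$, with $h\in\Pi$ extending $g$, such that:*

1. *$x_i(y)\ge\kappa^k\,b(y)$ for all $i$ and all $y\in\mathcal H^{\le n}$;*
2. *$\prod_i x_i(y)\ge b(y)^k$ for all full $y$;*
3. *if $b$ is complete, then $|x_i(y)-b(y)|\le\delta$ for all $i$ and all $y\in\mathcal H^{\le n}$ with $hy\in\Pi$.*

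**Proof idea.** We nest finitely many copies of the plan. Each layer tries to rule out one more possible ratio between the priors' mass and ours. The layers cannot all succeed, because the priors have mass at most one. The first layer that fails provides the run.

*Proof.* **The grid.** Given $\kappa$, put $\eta=\delta^2/(9k)$. Consider the vectors $p$ whose coordinates have the form $\kappa(1+\eta)^t$, for integers $t\ge0$, and satisfy $\prod_ip_i\le1$. There are finitely many, and each has $p_i\le\kappa^{1-k}$. List them as $p^{(1)},\dots,p^{(N)}$ in nondecreasing order of their products. For $0\le j\le N$ let
$$C_j:=\Big\{v\in[\kappa,\infty)^k:\ \frac1k\sum_i \frac{v_i}{p_i^{(t)}}\ge1+\eta\ \text{ for all }1\le t\le j\Big\}.$$
Each $C_j$ is closed under countable convex combinations and under increasing coordinates.

Any $v\in[\kappa,\infty)^k$ with product at most $1$ can be rounded down to a listed vector $p^{(t)}$ with $p_i^{(t)}\le v_i<(1+\eta)p_i^{(t)}$. Then $v\notin C_t$. Consequently
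$$C_N\cap[\kappa,1]^k=\emptyset,\qquad\text{and}\qquad v\in C_{j-1}\ \Longrightarrow\ \prod_iv_i\ge\prod_ip_i^{(j)}.\tag{3}$$
For the implication, a vector with a smaller product would round down to some $p^{(t)}$ with $t<j$.

**The nested environment.** We define functions $W_j[h,m]$ that equal $m$ at $h$ and vanish outside the extensions of $h$. They vanish identically if $m=0$. The function $W_0[h,m]$ is zero except at $h$.

For $j\ge1$, run the plan at $(h,m,p^{(j)})$. For each leaf $y$ put $m_s(y)=m\,(b^s(y)-b^{s-1}(y))$, where $b^{-1}=0$. Then $W_j[h,m]$ is given as follows:

- at $hy$ with $\ell(y)\le n$, it equals $m\,b(y)$;
- at $hyz$, where $y$ is a leaf and $z$ has percepts $e_1^t$ with $t\ge1$, it equals $\sum_{s\ge t}m_s(y)$;
- on the extensions of $hyz$, where $y$ is a leaf and $z$ has percepts $e_1^se_0$, it equals $W_{j-1}[hyz,m_s(y)]$;
- elsewhere it is zero.

The actions in $z$ are arbitrary. By induction on $j$, these functions are uniformly l.s.c. and satisfy the semimeasure inequality at all extensions of $h$.

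Let $W^\kappa$ be $W_N[g,1]$, extended by the value $1$ on the prefixes of $g$. This is an environment, l.s.c. uniformly in $\kappa$. Take $\kappa=l^{-3}$ for large integers $l$, and mix these environments with weights $1/(2l^2)$. Every $\xi_i$ dominates the mixture. So for all large $l$ we have $\xi_i\ge\kappa W^\kappa$ for every $i$. Fix such a $\kappa$.

**The first failure.** Call $(h,m)$ a *station of level $j$* if $h\in\Pi$ extends $g$, $m>0$ is rational, and $\xi_i\ge\kappa W_j[h,m]$ for all $i$. Its *ratio* is the vector $(\xi_i(h)/m)_{i\le k}$.

Every station of level $0$ has ratio in $C_0$. By (3), the station $(g,1)$ of level $N$ has ratio outside $C_N$. Let $j\ge1$ be least such that some station $(h,m)$ of level $j$ has ratio outside $C_j$. We use the run at $(h,m,p)$ with $p=p^{(j)}$. Property 1 follows from $\xi_i(hy)\ge\kappa m\,b(y)$ and $p_i\le\kappa^{1-k}$.

We claim that, for every full $y$ with $b(y)>0$,
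$$\Big(\frac{\xi_i(hy)}{m\,b(y)}\Big)_{i\le k}\in C_{j-1}.\tag{4}$$
First let $y$ be a leaf. Choose continuations $z_s$ with percepts $e_1^se_0$, all following one policy that stays in $\Pi$. Then $\xi_i(hy)\ge\sum_s\xi_i(hyz_s)$ and $m\,b(y)=\sum_sm_s(y)$. Each pair $(hyz_s,m_s(y))$ with $m_s(y)>0$ is a station of level $j-1$, so its ratio lies in $C_{j-1}$. The vector in (4) therefore dominates a convex combination of points of $C_{j-1}$, and belongs to $C_{j-1}$.

The same convexity argument passes (4) from the children of a full history to that history. This proves the claim, and (3) gives property 2.

Finally, suppose that $b$ is complete. Then every $y$ with $hy\in\Pi$ is full. By (4) at $\epsilon$, the ratio of $(h,m)$ lies in $C_{j-1}$. It is not in $C_j$, so $\bar x(\epsilon)<1+\eta$, where $\bar x=\frac1k\sum_ix_i$.

Fix $y$ with $hy\in\Pi$, and a continuation policy that stays in $\Pi$ and is consistent with $y$. Let $z$ range over its consistent histories of length $\ell(y)$. Then $\sum_zb(z)=1$ and $\sum_z\bar x(z)<1+\eta$. Each $z$ has $\bar x(z)\ge b(z)$, by property 2 and the inequality of arithmetic and geometric means. Hence $\bar x(y)\le b(y)+\eta$. The same inequality gives $\frac1k\sum_i\sqrt{x_i(y)}\ge\sqrt{b(y)}$, so
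$$\sum_i\Big(\sqrt{x_i(y)}-\sqrt{b(y)}\Big)^2\le k\big(\bar x(y)-b(y)\big)\le\frac{\delta^2}{9}.$$
Thus $|x_i(y)-b(y)|\le\frac\delta3\big(2+\frac\delta3\big)\le\delta$. ∎

## 5 Unavoidable Posteriors

An environment $\nu$ is a *limit posterior* of $\xi$ if $\xi_{h_l}\to\nu$ pointwise along some histories with $\ell(h_l)\to\infty$.

**Theorem 5 (unavoidable posteriors).** *Let $\nu$ be any environment with $\nu(\epsilon)=1$, not necessarily computable.*

*(a) $\nu$ is a limit posterior of every universal prior if and only if $D_\nu(y)=0$ for all $y\ne\epsilon$.*

*(b) There is a single sequence of histories, of lengths tending to infinity, along which the posteriors of all universal priors converge to $\nu$ if and only if either $D_\nu$ vanishes everywhere or $\nu(y)=0$ for all $y\neq\epsilon$.*

*Proof of sufficiency.* It suffices to approximate $\nu$ to any accuracy on any $\mathcal H^{\le n}$, at a history extending any given $g$. We may assume that $\nu$ is rational on $\mathcal H^{\le n}$. Indeed, we can approximate its one-step conditionals by rational ones, keeping the sum equal to $1$ wherever it was $1$.

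Take $\Pi=\mathcal H^*$, and add a *guard* to the plans below. If ever $x_i^s(y)>b^s(y)+\delta$, the guard replaces $b^s$, permanently, by a complete block above it with the same value at $y$. To construct this block, work downward from the root. At each history and action, pass all unassigned mass to a child that is not a prefix of $y$. Such a child exists because $|\mathcal E|\ge2$.

If the guard fired in the run given by Lemma 4, property 3 would fail at $y$. So it does not fire, and
$$x_i(y)\le b(y)+\delta\qquad\text{for all } i,y.\tag{5}$$

For (a), take $k=1$, $\delta=\kappa^2$, and $b^s(y)=\nu(y)\min\{x_1^s(\epsilon),1\}$ for $y\ne\epsilon$. Put $F=x_1(\epsilon)$. Property 1 and (5) give $\kappa\le F\le1+\delta$. Every $y\neq\epsilon$ is full, so
$$\nu(y)\min\{F,1\}\le x_1(y)\le\nu(y)\min\{F,1\}+\delta.$$
Dividing by $F$ shows that the posterior is within $\kappa$ of $\nu$ on $\mathcal H^{\le n}$.

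For (b), suppose first that $D_\nu$ vanishes everywhere. Take any $k$ priors, $\delta=\kappa$ and $b^s=\nu$. Every $y$, including $\epsilon$, is full. By property 2, (5) and Bernoulli's inequality,
$$\nu(y)-(k-1)\delta\le\frac{\nu(y)^k}{(\nu(y)+\delta)^{k-1}}\le x_i(y)\le\nu(y)+\delta.$$
Thus all $k$ posteriors approach $\nu$ together. There are countably many universal priors, so a diagonal sequence serves them all.

If instead $\nu(y)=0$ for all $y\ne\epsilon$, apply (a) to one prior. The same histories work for every other prior, since the posteriors of two universal priors agree up to a constant factor.

*Proof of necessity.* Fix a universal prior $\xi$. Suppose that $\nu$ is a limit posterior of every universal prior, and that $D_\nu(y)>0$ for some $y\ne\epsilon$.

We first show that $D_\nu(z)>0$ for some child $z$ of $y$. Suppose not. For an integer $K\ge1$, consider the universal prior $(\xi+K\,T\xi)/(1+K)$. Take histories along which its posteriors tend to $\nu$, and pass to a subsequence along which those of $\xi$ tend to some $\rho$. Then
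$$Z\nu=\rho+K\,T\rho,\qquad Z=1+K\,T\rho(\epsilon).$$
Subadditivity of $T$ gives $ZD_\nu\ge D_\rho$. Every child $z$ of $y$ therefore has $D_\rho(z)=0$, so $Z\nu(z)=(1+K)\rho(z)$. It follows that
$$ZD_\nu(y)=D_\rho(y)\le\rho(y)\le T\rho(y^-)\le Z/K.$$
This is impossible for large $K$. Fix a child $z$ with $D_\nu(z)>0$.

Now let $\zeta$ equal $T\xi$ on histories of odd length and $\xi$ on those of even length. It is an l.s.c. environment, so $\xi'=(\xi+K\zeta)/(1+K)$ is universal. If $w$ has odd length, then $\xi'=\xi$ at the parent and at the children of $w$. Hence
$$D_{\xi'}(w)=\frac{D_\xi(w)}{1+K}\le\frac{\xi'(w^-)}{1+K}.$$
For every $h$, one of $hy$ and $hz$ has odd length. So every limit posterior of $\xi'$, and in particular $\nu$, satisfies $\min\{D_\nu(y),D_\nu(z)\}\le1/(1+K)$. This is impossible for large $K$, which proves (a).

For (b), compare $\xi$ and $(\xi+T\xi)/2$ along the common sequence. With $q=T\nu(\epsilon)$ we obtain $(1+q)\nu=\nu+T\nu$. By (a), $T\nu(y)=\nu(y)$ for $y\ne\epsilon$, so $(1-q)\nu(y)=0$. Either $q=1$, in which case $D_\nu$ vanishes everywhere, or $\nu(y)=0$ for all $y\ne\epsilon$. ∎

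**Corollary 6 (sequence prediction).** *When $|\mathcal A|=1$, the limit posteriors shared by all universal priors are exactly the semimeasures with $\nu(\epsilon)=1$ and $\nu(y)=q\mu(y)$ for $y\neq\epsilon$, where $q\in[0,1]$ and $\mu$ is a probability measure. In particular, the conditional losses of every universal prior are dense in $[0,1]$.*

The credal set of such a semimeasure is $\{q\mu+(1-q)\lambda:\lambda\text{ any probability measure}\}$. This is the contamination, or linear-vacuous, model [Wal91].

**Example 7.** The simple defective semimeasure of [WH25, Ex. 8] has $q=1/2$ and uniform $\mu$. Every universal prior approaches it, but they cannot all do so along the same histories. The perilous environment of [WH25, Ex. 9] always has a safe action, so all universal priors approach it together. Thus AIXI can become convinced that an action kills it with probability one half, without ever observing a death. ◆

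## 6 Optimal Policies Under Different Readings

From now on $|\mathcal A|\ge2$. Theorem 5 does not by itself separate two agents, since it may use histories that neither would generate. For that we apply Lemma 4 along a supposed common policy.

**Theorem 8 (separation).** *Let $\iota_1\ne\iota_2$ be readings that are not both negative numbers. For all universal priors $\xi_1,\xi_2$,*
$$\mathrm{Opt}(\xi_1,\iota_1)\cap\mathrm{Opt}(\xi_2,\iota_2)=\emptyset .$$

**Proof idea.** We offer a choice on which the two readings disagree. All rewards on offer are improbable, and each action leaves at least a quarter of our mass unspent. If a prior puts extra mass on some action, we spend the remainder so as to make that action the only reasonable one. It is then on-policy, where Lemma 4 excludes extra mass.

*Proof.* Suppose that $\pi$ is optimal for both agents. Label them so that $\iota_1=d_1$ is real and either $\iota_2=\mathrm{norm}$ or $\iota_2=d_2$ with $d_2\ge0$ and $d_2>d_1$. Take $k=2$, $g=\epsilon$, and let $\Pi$ be the set of $\pi$-consistent histories.

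Choose $\delta=\kappa^7$ and $n\ge2$ with $\gamma^n\le\kappa^7$, using a rational upper bound on $\gamma$. All $O(\cdot)$ terms refer to $\kappa\to0$, with constants depending only on the readings, $\gamma$ and $|\mathcal E|$.

**The plan.** The *track* $(c,e,e')$ consists of the nonempty $y\in\mathcal H^{\le n}$ that begin with $ce$ and whose later percepts all equal $e'$. The later actions are arbitrary. To put mass on a track is to add that amount to the block at each history of the track. A policy starting with $c$ is consistent with exactly one leaf of the track.

Call $(c,e_1,e_1)$ the *good* track of $c$ and $(c,e_0,e_0)$ its *bad* track. On the extensions of a leaf, the utility is $1+O(\kappa^7)$ for a good track and $O(\kappa^7)$ for a bad track. For the track $(c,e_0,e_1)$ it is $\gamma+O(\kappa^7)$.

Fix an action $\alpha$, and let $\beta$ stand for each of the other actions. The initial block has masses $G(c)$ and $B(c)$ on the good and bad tracks of $c$:

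| Case | Readings | $G(\alpha)$ | $B(\alpha)$ | $G(\beta)$ | $B(\beta)$ |
|---|---|---|---|---|---|
| I | $d_1<0$ | $\kappa^3$ | $0$ | $0$ | $1/2$ |
| II | $0\le d_1<d_2$ | $\kappa^3$ | $0$ | $0$ | $1/2$ |
| III | $d_1=0$, norm | $\kappa^3$ | $1/2$ | $\kappa^6$ | $0$ |
| IV | $d_1>0$, norm | $\kappa^3$ | $1/2$ | $0$ | $1/4$ |

Case II has a second phase. Fix a rational $\bar d\in(d_1,d_2)$. As soon as $x_1^s(y^*)>\kappa^3-2\delta$ for some leaf $y^*$ of the good track of $\alpha$, raise $B(\alpha)$ to
$$B^*:=\tfrac12+\kappa^3\,\frac{1-\bar d}{\bar d}.$$
For small $\kappa$ we always have $G(c)\le\kappa^3$ and $G(c)+B(c)\le3/4$.

In every case, an *alarm* rings at the first stage at which $x_i^s(ce)>b^s(ce)+\delta$ for some $i,c,e$. The plan then completes the block and makes no further changes:

- the missing mass of $c$ goes on a track $(c,e',e_1)$, where $e'\in\{e_0,e_1\}$ and $e'\neq e$;
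- the missing mass of every other action goes on its bad track.

Take the run given by Lemma 4, with $\kappa$ sufficiently small. We also write $\pi$ for its continuation after $h$. This continuation is optimal for both posteriors.

**The alarm does not ring.** Suppose it rings at $(i,c,e)$. If $\pi(h)=c$, then property 3 fails at $ce$, because the completion leaves $b(ce)$ unchanged.

So $\pi(h)\neq c$. Property 3 gives $x_2(\epsilon)\le1+\delta$, and $x_2(y)\ge1-\kappa^3-\delta$ for the $\pi$-consistent leaf $y$ of the bad track of $\pi(h)$. Agent 2 therefore has conditional expected utility $O(\kappa^3)$ under $\pi$.

By property 1, each leaf of $(c,e',e_1)$ has $x_2\ge\kappa^2/4$, and hence conditional probability at least $\kappa^2/8$. Agent 2's utility is nonnegative. Starting with $c$ thus earns at least $(\gamma-O(\kappa^7))\kappa^2/8$. By (2), both estimates also hold for the normalized agent. This contradicts optimality.

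**Value estimates.** Let $G,B$ now denote the final masses. Since the alarm never rings,
$$x_i(ce)\le b(ce)+\delta,\qquad \sum_ex_i(ce)\le G(c)+B(c)+|\mathcal E|\delta.\tag{6}$$
Let $y$ be the $\pi$-consistent leaf of the good or bad track of $\pi(h)$. By (6), $x_i(y)\le b(y)+\delta$ for both $i$. By property 2, $x_1(y)x_2(y)\ge b(y)^2$. Hence
$$|x_i(y)-b(y)|\le\delta.\tag{7}$$

Write $J_i(\sigma)=J^\sigma_{d_i}(x_i)$ for an agent with a real reading. Under $\pi$, these two leaves carry all but $O(\delta)$ of the mass that survives the first step. So, with $c=\pi(h)$,
$$J_i(\pi)=G(c)(1-d_i)-B(c)\,d_i+O(\kappa^7).\tag{8}$$

Now let $\sigma$ start with any action $c$, and let $y$ be its leaf on the good track of $c$. Property 1 gives $x_i(y)\ge\kappa^2G(c)$. If $d_i\ge0$, the utility is nonnegative, and (6) gives
$$J_i(\sigma)\ge x_i(y)-d_i\big(G(c)+B(c)\big)-O(\kappa^7).\tag{9}$$
If $d_1<0$, the integrand in (1) is nonnegative. Property 1 on the bad track then gives
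$$J_1(\sigma)\ge|d_1|\,\kappa^2B(c)-O(\kappa^7).\tag{10}$$

For the normalized agent write $N(\sigma)=J_0^\sigma(\hat x_2)$. Applying (2) and (6) to the good leaf gives
$$N(\sigma)\ge\frac{\kappa^2G(c)}{2\,(G(c)+B(c)+|\mathcal E|\delta)}.\tag{11}$$
Applying (2), (6) and (7) to the bad leaf of $\pi$ gives
$$N(\pi)\le\frac{G(c)}{G(c)+B(c)}+O(\kappa^7)\qquad\text{if } c=\pi(h)\text{ and }B(c)\ge\tfrac14.\tag{12}$$

It remains to show that, whichever action $\pi$ takes, one agent strictly prefers another.

**Case I.** If $\pi(h)=\alpha$, then $J_1(\pi)=O(\kappa^3)$. By (10), $\beta$ gives agent 1 at least $|d_1|\kappa^2/2-O(\kappa^7)$, which is larger.

Suppose $\pi(h)=\beta$. If agent 2 has a real reading, then $J_2(\pi)=-d_2/2+O(\kappa^7)$. By (9), $\alpha$ gives at least $\kappa^5-d_2\kappa^3-O(\kappa^7)$, which is larger. If agent 2 is normalized, then $N(\pi)=O(\kappa^7)$, whereas (11) shows that $\alpha$ gives at least order $\kappa^2$.

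**Case II.** Suppose that the second phase never starts. The preceding paragraph again excludes $\pi(h)=\beta$, so $\pi(h)=\alpha$. Then (7) gives $x_1(y)\ge\kappa^3-\delta$ for a leaf of the good track of $\alpha$. This would start the second phase at a finite stage.

Hence the second phase does start. The choice of $B^*$ gives
$$\kappa^3(1-d_i)-B^*d_i=-\frac{d_i}{2}+\kappa^3\Big(1-\frac{d_i}{\bar d}\Big).\tag{13}$$
If $\pi(h)=\alpha$, then $J_2(\pi)$ equals (13) up to $O(\kappa^7)$. By (9), $\beta$ gives at least $-d_2/2-O(\kappa^7)$. This is larger, since $d_2>\bar d$.

If $\pi(h)=\beta$, then $J_1(\pi)=-d_1/2+O(\kappa^7)$. By (9), a policy consistent with $y^*$ gives agent 1 at least (13) minus $O(\kappa^7)$. This is larger, since $d_1<\bar d$.

**Case III.** If $\pi(h)=\alpha$, then $N(\pi)=O(\kappa^3)$ by (12), whereas $\beta$ gives at least order $\kappa^2$ by (11). If $\pi(h)=\beta$, then $J_1(\pi)=O(\kappa^6)$, whereas $\alpha$ gives at least $\kappa^5-O(\kappa^7)$ by (9).

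**Case IV.** If $\pi(h)=\alpha$, then $J_1(\pi)=-d_1/2+O(\kappa^3)$, whereas $\beta$ gives at least $-d_1/4-O(\kappa^7)$ by (9). If $\pi(h)=\beta$, then $N(\pi)=O(\kappa^7)$ by (12), whereas $\alpha$ gives at least order $\kappa^5$ by (11).

Every case contradicts the optimality of $\pi$. ∎

**Corollary 9.** *Under the hypotheses of Theorem 8, let $\pi_i\in\mathrm{Opt}(\xi_i,\iota_i)$ for $i=1,2$. There is a computable deterministic environment, with no semimeasure loss, in which $\pi_1$ and $\pi_2$ act differently.*

*Proof.* If $\pi_2$ agreed with $\pi_1$ on all $\pi_1$-consistent histories, then $\pi_1$ would be optimal for both agents. Take a shortest such history on which they differ. It is consistent with both policies. Let the environment emit its percepts and then $e_0$ forever. ∎

The proof of Theorem 8 needs one agent to prefer a small chance of reward, and otherwise termination, to a sure life of zero rewards. Below the Choquet value this preference is lost, and so is the conclusion.

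**Theorem 10 (a prior that hides the rewards).** *For every $d_0>0$ and $\gamma_0\in(0,1)$ there are a universal prior $\xi$ and a limit computable policy $\pi$ with the following property. For every reward function $r:\mathcal E\to[0,1]$, every $\gamma\le\gamma_0$ and every $d\le-d_0$, the policy $\pi$ is optimal for $\xi$. Every optimal policy agrees with $\pi$ on all $\pi$-consistent histories.*

*Proof.* Fix a universal mixture $\xi_0$ and an integer $K>2(1+1/d_0)/(1-\gamma_0)$. Put
$$S^s(h,a)=\sum_e\xi_0^s(hae),\qquad M^s(h)=\max_aS^s(h,a),\qquad S=\lim_sS^s.$$
Let $\pi^0$ be a constant policy. For $s\ge1$, keep $\pi^s(h)=\pi^{s-1}(h)$ unless $M^s(h)>K\,S^s(h,\pi^{s-1}(h))$. In that case *switch* to the first action attaining $M^s(h)$.

At the first switch $M^s(h)$ is positive, and from each switch to the next it grows by a factor greater than $K$. It is at most $1$, so there are finitely many switches at $h$. Thus $\pi=\lim_s\pi^s$ exists and is limit computable, and
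$$S(h,a)\le K\,S(h,\pi(h))\qquad\text{for all }a.\tag{14}$$

Define
$$\rho(h):=\sup\{\xi_0^s(h):h\text{ is }\pi^s\text{-consistent}\},\qquad\sup\emptyset:=0.$$
This function is l.s.c. The histories $hae$, for $e\in\mathcal E$, are $\pi^s$-consistent at the same stages, and $h$ is consistent at those stages too. So $\sum_e\rho(hae)$ is the supremum of $S^s(h,a)$ over those stages, and is at most $\rho(h)$. Hence $\rho$ is an environment. It equals $\xi_0$ on $\pi$-consistent histories.

Let $h$ be $\pi$-consistent, put $S_*=S(h,\pi(h))>0$, and let $a\ne\pi(h)$. If $a$ was never selected at $h$, then $\sum_e\rho(hae)=0$. Otherwise, let $s$ be the stage at which $a$ was last abandoned, and let $t\ge s$ be the stage of the last switch at $h$. Then
$$\sum_e\rho(hae)\le S^s(h,a)<\frac{M^s(h)}{K}\le\frac{M^t(h)}{K}=\frac{S^t(h,\pi(h))}{K}\le\frac{S_*}{K}.$$
Set $\xi=K^{-2}\xi_0+(1-K^{-2})\rho$. Together with (14), this gives
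$$\sum_e\xi(h\,\pi(h)\,e)=S_*,\qquad\sum_e\xi(hae)\le\frac{2S_*}{K}.$$

Apply (1) to $x(y)=\xi(hy)$. Every continuation starting with $\pi(h)$ has $J_d\ge(1-\gamma)|d|S_*$. Every continuation starting with $a$ has $J_d\le2(1+|d|)S_*/K$, which is smaller by the choice of $K$.

By induction on length, every optimal policy agrees with $\pi$ on all $\pi$-consistent histories. It therefore has the same value as $\pi$, so $\pi$ is optimal. ∎

Theorems 8 and 10 together answer our question.

**Corollary 11 (the Choquet threshold).** *Two distinct readings share an optimal policy, for some pair of universal priors, if and only if both are negative numbers.*

**Note on off-policy histories.** Negative termination values can still be told apart if we may impose past actions on the agent. Given $d<d'<0$, choose $q\in(0,1)$ with
$$q+(1-q)d<0<q+(1-q)d'.$$
Consider the environment in which the first action $\alpha$ leads to $e_0$ forever. Every other first action leads to $e_1$ forever with probability $q$, and terminates otherwise. Here the reading $d$ strictly prefers $\alpha$, and $d'$ strictly rejects it.

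This environment has no forced loss. By Theorem 5(b), any two universal priors approach it together. Discounted values are continuous in the environment, uniformly over policies. So at some history no action is optimal for both agents.

## 7 Discussion

The reading of semimeasure loss cannot in general be traded against the choice of universal machine. The Choquet agent, each of its Hurwicz variants and the normalized agent define pairwise disjoint sets of optimal policies, even after taking the union over all universal priors. The Choquet value is the least termination value that behavior always reveals.

Below that value, Theorem 10 has a consequence for ordinary AIXI. Suppose the rewards are strictly positive and the recursive value function is used. Then some universal prior gives the same behavior whether the agent is rewarded for a task or for its opposite. Such an agent simply chooses an action that is, within a constant factor, most likely to yield another percept. Lowering the termination value to encourage caution can therefore remove the influence of the rewards altogether, if the prior is unfavorable.

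Our results concern exact optimality under geometric discounting. The separating environments depend on the priors and are not found effectively, and the value differences in the proof can be very small. We leave open how soon a separation must occur, and whether Corollary 11 holds for discounts with growing effective horizons.
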